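# Greedy Guarantees under Relaxed Additivity: A Direct Charging Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy search is attractive for intervention design because a practitioner can follow each of its steps. Tian and Srivastava support its use with a theorem: if a normalized, monotone objective is additive up to a factor $1\pm\alpha$ at each insertion, then $k$ greedy steps attain at least the fraction $(1-\alpha)/(2(1+\alpha)^{k-1}-(1+\alpha))$ of the optimum. Their proof sketch derives and solves a recurrence for the approximation ratio. Is the recurrence needed? We give a complete proof in three inequalities, which charges each element of one optimal set to one greedy step and adds up the charges. As a by-product, averaging one of these inequalities improves the constant, and the improved constant is optimal for every $\alpha\in[1/2,1)$.

**Keywords:** Greedy Algorithms, Relaxed Additivity, Approximation Guarantees.

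## 1 Introduction

A counterfactual explanation is a small set of changes that alters a model's prediction. The G2I framework of Tian and Srivastava [1] builds such a set for a graph neural network by repeatedly making the change that lowers the predicted risk the most. Their Theorem 3.1 bounds the loss from this rule when the effects of the changes nearly add up.

The only earlier argument we know for that theorem is the sketch in [1]. It has three stages. (1) It relates the optimal values at consecutive budgets. (2) It combines this relation with a greedy step and an induction hypothesis to obtain a recurrence for the reciprocal of the approximation ratio. (3) It solves the recurrence through an auxiliary sequence.

We prove the same theorem, with the same hypotheses and constant, by a single summation. This has the following benefits.

**Simplicity:** The proof looks at one optimal set. It needs no optimum or approximation ratio at a smaller budget, no auxiliary sequence, and no outside result.

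**An Interpretable Constant:** The bound appears as the sum of two terms, one from the greedy gains and one from the slack.

**A Sharper Bound:** The lower half of the hypothesis is used only on the greedy run, and the upper half only inside the optimal set. The optimal set can therefore be assembled in any order, which Section 4 uses to improve the constant.

## 2 Background and Related Work

**Relaxed Additivity.** The hypothesis and the theorem are due to [1]. Writing $f_k$ for the greedy score, $f_k^*$ for the optimum and $\gamma_k$ for the approximation ratio, their sketch reaches

$$\frac1{\gamma_{k+1}}\le(1+\alpha)\Big(\frac1{\gamma_k}+\frac{\alpha}{1-\alpha}\Big).$$

One of its intermediate lines, $f_k^*\le\frac{1+\alpha}{1-\alpha}f_{k+1}$, fails as printed (Section 4.2). The sketch can be repaired by using $f_{k+1}^*\le(1+\alpha)(f_k^*+f(v))$, where $v$ is a still unchosen element of an optimal $(k+1)$-set. We keep one idea from it: the lower half of the hypothesis bounds the value of any element that greedy could have chosen.

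**Charging Arguments.** Comparing an optimal set with the greedy set element by element is the classical way to show that greedy is optimal for additive weights [2]. Ordering the optimal set so that shared elements keep their greedy positions is also standard; see Conforti and Cornuéjols [3]. Our contribution is the observation that this argument, with the slack carried along, yields exactly the constant of [1].

**Other Greedy Guarantees.** Greedy attains the fraction $1-1/e$ for monotone submodular objectives [4]. Extensions use the submodularity ratio and curvature [3, 5, 6, 7]. However, these parameters compare marginal gains with one another, whereas relaxed additivity allows an error proportional to the whole current score. Horel and Singer [8] treat functions within a factor $1\pm\varepsilon$ of a fixed submodular function. Under relaxed additivity, the errors may instead compound with each insertion. We use none of these results.

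## 3 Method and Approximation Guarantees

### 3.1 Node-level Greedy Search

Let $V$ be the finite set of candidate interventions, and let $f(A)$ be the risk reduction achieved by $A\subseteq V$. We write $v$ for $\{v\}$. Starting from $S_0=\emptyset$, step $j$ of the search [1, Algorithm 1] forms $S_j$ by adding an unchosen element of largest gain, with ties broken arbitrarily. Put

$$f_j=f(S_j),\qquad \Delta_j=f_j-f_{j-1},\qquad f_k^*=\max_{|A|\le k}f(A).$$

The greedy rule says that

$$f(S_{j-1}\cup v)\le f_j\qquad\text{for all }v\notin S_{j-1}.\tag{G}$$

### 3.2 Approximation Guarantees

*How much can one element of an optimal set be worth?* It is worth at most the gain of a step at which greedy could have taken it, plus a slack term. Summing this estimate proves the theorem.

**Theorem 3.1** (Tian and Srivastava [1]). *Let $\alpha\in[0,1)$. Let $f:2^V\to\mathbb R_{\ge0}$ be monotone, with $f(\emptyset)=0$ and*

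$$(1-\alpha)\big(f(A)+f(v)\big)\le f(A\cup v)\le(1+\alpha)\big(f(A)+f(v)\big)\tag{RA}$$

*whenever $v\notin A$. Then after $k\ge1$ greedy steps,*

$$f_k\ \ge\ \frac{1-\alpha}{2(1+\alpha)^{k-1}-(1+\alpha)}\,f_k^*.$$

*Proof.* Write $q=1+\alpha$ and $\beta=\alpha/(1-\alpha)$. By monotonicity, some optimal set $O$ has exactly $k$ elements. List them as $o_1,\dots,o_k$: an element that greedy picks at step $j$ goes in position $j$, and the others fill the free positions. Then $o_j\notin S_{j-1}$, so (G) applies to $o_j$. It gives $f(o_1)\le\Delta_1$ and, with the lower half of (RA),

$$f(o_j)\le\frac{f_j}{1-\alpha}-f_{j-1}=\Delta_j+\beta f_j\le\Delta_j+\beta f_k\qquad(2\le j\le k).\tag{1}$$

Applying the upper half of (RA) $k-1$ times gives

$$f(O)\le q^{k-1}f(o_1)+\sum_{j=2}^k q^{k+1-j}f(o_j).\tag{2}$$

Substitute the bounds on $f(o_j)$. Every coefficient in (2) is at most $q^{k-1}$, and the gains $\Delta_j\ge0$ sum to $f_k$, so

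$$f(O)\le q^{k-1}f_k+\beta f_k\sum_{i=1}^{k-1}q^i=\Big(q^{k-1}+\frac{q^k-q}{1-\alpha}\Big)f_k=\frac{2q^{k-1}-q}{1-\alpha}\,f_k.\qquad\blacksquare\tag{3}$$

The first expression in (3) explains the constant. The greedy gains contribute at most $q^{k-1}f_k$. Each step after the first also contributes a slack of at most $\beta f_k$, which compounds as $O$ is assembled. At $\alpha=0$ the slack vanishes, and the proof becomes the usual one for additive weights.

## 4 Discussion

The proof of Theorem 3.1 is complete, and nothing in this section is needed for it. We record what else the same inequalities give.

### 4.1 Improving the Constant

Let $b=\min\{1,\beta\}$, and let

$$C_k=q^{k-1}+\sum_{i=1}^{k-1}q^i$$

be the sum of the coefficients in (2).

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1,*

$$f_k^*\le\frac{1+(k-1)b}{k}\,C_k\,f_k.$$

*Proof.* Inequality (2) holds for every ordering of $O$. Averaging it over the $k$ cyclic shifts gives $f(O)\le\frac{C_k}{k}\sum_j f(o_j)$. By (G), every element has value at most $f_1\le f_k$. Together with (1), this gives $f(o_j)\le\Delta_j+bf_k$ for $j\ge2$. Since $f(o_1)\le\Delta_1$, we get $\sum_jf(o_j)\le(1+(k-1)b)f_k$. $\blacksquare$

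This factor is never larger than the one in (3). Indeed, $C_k/k\le q^{k-1}$ and $b\le\beta$, so

$$bC_k+(1-b)\frac{C_k}{k}\ \le\ q^{k-1}+b\sum_{i=1}^{k-1}q^i\ \le\ q^{k-1}+\beta\sum_{i=1}^{k-1}q^i.$$

For $k\ge3$, the first inequality is strict when $0<\alpha<1/2$, and the second is strict when $\alpha>1/2$. At the values $\alpha=0.1$ and $k=5$ considered in [1], the guaranteed fraction of the optimum rises from about $0.492$ to about $0.527$.

### 4.2 Tightness

For $\alpha\ge1/2$ we have $b=1$, and Corollary 4.1 reads $f_k^*\le C_kf_k$. This cannot be improved.

**Proposition 4.2.** *Let $\alpha\in[1/2,1)$, $k\ge1$ and $\varepsilon>0$. There is a function satisfying the hypotheses of Theorem 3.1 for which the first $k$ greedy gains are positive, $f_k=1+k\varepsilon$, and $f_k^*\ge C_k$.*

*Proof.* Let $V$ be the union of disjoint $k$-element sets $O$ and $D$. Put $h(\emptyset)=0$, and $h(A)=C_{\max\{1,|A\cap O|\}}$ for nonempty $A$. Since $C_1=1$ and $C_{j+1}=q(C_j+1)$, every singleton has value $1$. For nonempty $A$ and $v\notin A$ we have $h(A)\ge1$, and so

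$$(1-\alpha)(h(A)+1)\le h(A)\le h(A\cup v)\le q\,(h(A)+1).$$

The case $A=\emptyset$ of (RA) is immediate, so $h$ satisfies the hypotheses. They also hold for $A\mapsto\varepsilon|A\cap D|$ and are preserved by sums. Hence they hold for $f(A)=h(A)+\varepsilon|A\cap D|$.

If $A\subseteq D$, then $h(A\cup v)=1$ for every $v$. Greedy therefore selects the elements of $D$, each with positive gain. Thus $f_k=1+k\varepsilon$, while $f(O)=C_k$. $\blacksquare$

At $\alpha=1/2$ the factor in (3) equals $C_k$, so Theorem 3.1 is itself tight there for every $k$. The instance with $\alpha=1/2$, $k=4$ and $\varepsilon<1/4$ has $f_3^*\ge C_3=6>3f_4$. This is the counterexample to the intermediate line mentioned in Section 2.

## 5 Conclusion

The greedy guarantee of Tian and Srivastava follows from pairing each optimal element with a greedy step and summing. The same inequalities give a better constant, which is exact for $\alpha\ge1/2$. We have not determined the exact worst case for $0<\alpha<1/2$, and leave it for future work.

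## References

[1] M. Tian and A. Srivastava. Generating Intervention Hypotheses using Explainable Explanations on Graphs: G2I, a Two-Stage Greedy Framework. arXiv:2608.23835, 2026.

[2] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming* 1:127–136, 1971.

[3] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics* 7(3):251–274, 1984.

[4] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294, 1978.

[5] A. Das and D. Kempe. Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *Journal of Machine Learning Research* 19(3):1–34, 2018.

[6] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017. arXiv:1703.02100.

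[7] R.-M. Neagu, S. Pemmaraju, and B. Adhikari. Unified Weakly Modular Function Guarantees. arXiv:2612.22912, 2026.

[8] T. Horel and Y. Singer. Maximization of approximately submodular functions. *Advances in Neural Information Processing Systems* 29, 2016. arXiv:2411.10949.
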